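# Finding all efficient extreme outcomes of a multiple objective linear program in output-polynomial time when its degeneracy index is bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weight set decomposition algorithm of Benson and Sun finds the $q$ efficient extreme outcomes of a multiple objective linear program in $q$ iterations, but one iteration can take exponential time. Later outcome space algorithms are output-polynomial when the number of objectives is fixed. We replace this assumption by a weaker one. The *degeneracy index* $\kappa$ is the largest $k$ such that some efficient face of the outcome set has both dimension and degeneracy at least $k$. For rational data of length $N$ and a nonempty compact decision set, we give an algorithm that, without knowing $\kappa$, finds all $q$ points in $q$ iterations and in time $q^{\kappa+2}N^{\kappa+O(1)}$. A variant uses polynomial space and time $(qN)^{O(\kappa+1)}$. The index is always less than the number of objectives. It can remain zero while the number of objectives, the dimension of the efficient outcome set and the degeneracy of the extreme points all grow. It is zero for all objectives and right-hand sides if the constraint matrix has no singular square submatrix. Unless FPT = W[1], the exponent must depend on $\kappa$.

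*Keywords:* Multiple objective linear programming; Outcome set; Weight set decomposition; Degeneracy; Output-sensitive complexity

## 1. Introduction

We study the problem

(MOLP)

$$\text{Vmax } Cx \quad \text{s.t. } x\in X=\{x\in\mathbb R^n \mid Ax\le b,\ x\ge 0\}.$$

The matrices $C$ and $A$ have sizes $p\times n$ and $m\times n$. We assume throughout that $X$ is nonempty and compact and that the data are rational, with binary length $N\ge\max\{p,m+n\}$. The number $p\ge2$ of objectives is part of the input.

A point $y$ of the *outcome set* $Y=\{Cx\mid x\in X\}$ is *efficient* if no other $y'\in Y$ satisfies $y'\ge y$. Write $Y_E$ for the set of efficient points and $Y_{ex}$ for the set of extreme points of $Y$. The task is to generate $Y_E\cap Y_{ex}$. Its cardinality $q$ may be exponential in $N$, so one looks for an *output-polynomial* algorithm, that is, one whose time is polynomial in $N$ and $q$.

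Benson and Sun [3, Theorem 5] proved that a decomposition of the set of positive weights yields $Y_E\cap Y_{ex}$ in exactly $q$ iterations. Their theorem does not bound the cost of an iteration. In their implementation, iteration $k$ lists all $t_k$ neighbors of an extreme point of $X$ and then tests up to $t_1t_2\cdots t_k$ linear systems. At a degenerate extreme point, $t_k$ alone can be exponential in both $N$ and $q$.

Three lines of research bear on this cost.

First, there are the approximation algorithms in outcome space [2,8,10]. Bökler and Mutzel [5] showed that for every fixed $p$ the points can be generated in output-polynomial, and even incremental polynomial, time. The exponent of $q$ grows with $p$, and the recent analysis of Nemesch et al. [18] also takes this dimension to be constant. Löhne and Zillmann [17] reduce the dimension from $p$ to the rank of $C$.

Second, parametric simplex methods [13,15,20] move between optimal bases, and their work is governed by the number of bases visited. If $X$ is nondegenerate and ties are broken lexicographically, one basis per efficient extreme outcome suffices, and we regard that case as known. Under degeneracy, many bases may represent the same outcome.

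Third, there are negative results. Unless P = NP, no output-polynomial algorithm lists the vertices of an arbitrary polyhedron [16], and computing projections of polytopes is hard as well [22].

The positive results thus ask for a small dimension or for little degeneracy. We show that it is enough for *each efficient face separately* to have one of these two properties. Section 2 defines the degeneracy $\sigma(F)$ of an efficient face $F$. It is at most the number of constraints active on the whole preimage of $F$ in $X$, less their rank. The *degeneracy index* is

$$\kappa=\max_F\ \min\{\dim F,\ \sigma(F)\},\tag{1}$$

where $F$ ranges over the efficient faces.

Our main result, Theorem 5, retains the $q$ iterations of [3] and bounds the total time by

$$q^{\kappa+2}N^{\kappa+O(1)}.$$

Here and below, the constants in exponents are absolute. Since $\kappa\le p-1$, and $\kappa=0$ for nondegenerate $X$, this gives output-polynomial time in both known cases. It also covers problems far from either case. For example, if no square submatrix of $A$ is singular, the time is $q^2N^{O(1)}$ for every $p$, $C$ and $b$, however many constraints meet at an extreme point. Theorem 6 gives a polynomial-space variant. Theorem 7 shows that the exponent cannot be independent of $\kappa$ unless FPT = W[1].

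Several ingredients are borrowed. Recursion over faces, using the fact that exactly two faces lie between nested faces whose dimensions differ by two, is the principle of gift wrapping [7] and of recursive adjacency decomposition [6]. Equality set projection [14] likewise recurses when it meets degeneracy. Eppstein and Löffler [11] used the boundedness of faces spanned by improving edges at a vertex. They gave polynomial algorithms for polyhedra that are described by explicit inequalities and have bounded faces of fixed dimension; no such description of $Y$ is available here. Reading weight cones from feasible directions of $X$ follows [3], and the polynomial-space variant uses reverse search [1]. Our additions are a connectivity theorem that keeps the recursion among efficient faces and a stopping rule that bounds its depth in terms of (1).

Section 2 contains definitions and estimates of $\kappa$. Section 3 develops the recursive approach, and Section 4 states and analyzes the algorithm. The lower bound and a sample problem follow in Section 5, and Section 6 concludes.

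## 2. Preliminaries

Let $W^0=\{w\in\mathbb R^p\mid w>0\}$ and let $e$ be the vector of ones. For a nonempty convex set $S$, let $L(S)$ be the linear space parallel to its affine hull $\operatorname{aff}S$. We use standard facts on polyhedra and linear programming from [21,23]. Faces are always nonempty.

The set $P=Y-\mathbb R^p_+$ is a pointed polyhedron with recession cone $-\mathbb R^p_+$. Each face of $P$ is the set of maximizers of some $w\ge0$, and it is bounded exactly when $w>0$. In that case it is also the set of maximizers of $w$ on $Y$. We call the bounded faces of $P$ the *efficient faces*. By the weighted sum characterization of efficiency (see [3, Section 2]), their union is $Y_E$. Hence the vertices of $P$ are the points of $Y_E\cap Y_{ex}$.

A polyhedron is *presented* if it is given as a rational linear image of the solution set of an explicit rational system of linear inequalities. Thus $P$ is presented. For $r\in\mathbb R^s$, let $\prec_r$ order the points $g\in\mathbb R^s$ lexicographically by $(\langle r,g\rangle,g_1,\dots,g_s)$.

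**Lemma 1.** *Let $Q$ be a nonempty presented polyhedron. Each of the following tasks takes time polynomial in the length of its rational data.*

(i) *Find $\operatorname{aff}Q$ and a relative interior point of $Q$.*

(ii) *Given $y\in Q$, find presentations of the normal cone at $y$, of $\operatorname{cone}(Q-y)$, and of the smallest face containing $y$.*

(iii) *Find the $\prec_r$-largest point of $Q$, if it exists. This point is a vertex.*

(iv) *If that point exists and $v$ is another vertex, find a vertex $v'$ adjacent to $v$ with $v\prec_r v'$.*

**Proof.** This is deferred to Appendix A. □

We store an efficient face $F=P\cap\operatorname{aff}F$ by the equations of $\operatorname{aff}F$ in reduced row echelon form. This name is unique. It has length $N^{O(1)}$, because $\operatorname{aff}F$ is spanned by the images of at most $p$ extreme points of $X$. Every object attached to $F$ below is computed from this name and the input by a fixed deterministic rule. Consequently, numbers do not grow as the algorithm passes from face to face.

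We now define degeneracy. Write the constraints of $X$, including the sign constraints, as $\langle a_i,x\rangle\le b_i$, $i=1,\dots,m+n$. Let $\bar a_i$ be the orthogonal projection of $a_i$ onto $L(X)$. For an efficient face $F$, the set

$$X_F=\{x\in X\mid Cx\in F\}$$

is a face of $X$. Let $J(F)$ index the constraints that are active on all of $X_F$ but not on all of $X$.

There is a unique finest partition of $J(F)$ into *blocks* $J_1,\dots,J_l$ such that the sum of the spaces $\operatorname{span}\{\bar a_i\mid i\in J_h\}$ is direct. The blocks are the connected components of a linear matroid and can be found by Gaussian elimination [19]. Put

$$\sigma(F)=\max_{1\le h\le l}\bigl(|J_h|-\operatorname{rank}\{\bar a_i\mid i\in J_h\}\bigr),$$

with $\sigma(F)=0$ if $J(F)=\emptyset$. Thus dependencies in different blocks do not accumulate. The number $\sigma(F)$ is computable in time $N^{O(1)}$. The algorithm never needs the value of $\kappa$ itself.

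**Theorem 1.** *The index* (1) *has the following properties.*

(a) $\kappa\le\dim Y_E\le\min\{p-1,\operatorname{rank}C\}$.

(b) *If at most $n+s$ constraints are active at each extreme point $x$ of $X$ with $Cx\in Y_E$, then $\kappa\le s$.*

(c) *If $s\ge0$ is an integer and every $t\times t$ submatrix of $A$, for every $t$, has rank at least $t-s$, then $\kappa\le s$. In particular, $\kappa\le m$.*

**Proof.** An efficient face lies in a hyperplane and in the range of $C$, which gives (a).

For a set $I$ of constraints, put $\operatorname{null}I=|I|-\operatorname{rank}\{a_i\mid i\in I\}$. This number does not decrease when $I$ is enlarged. Let $I_0$ index the constraints active on all of $X$, and let $I=I_0\cup J(F)$. The vectors indexed by $I_0$ span $L(X)^\perp$. Therefore

$$\sigma(F)\le\operatorname{null}I-\operatorname{null}I_0\le\operatorname{null}I,\qquad \dim F\le\dim X_F=n-\operatorname{rank}\{a_i\mid i\in I\}.\tag{2}$$

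All constraints in $I$ are active at any extreme point of $X_F$, so (b) follows.

For (c), suppose that both $\dim F$ and $\sigma(F)$ exceed $s$. If $|I|\ge n$, choose an $n$-element subset $I'$ of $I$. Otherwise choose an $n$-element superset $I'$. In either case (2) gives $\operatorname{null}I'>s$. But if $I'$ consists of $t$ rows of $A$ and $n-t$ sign constraints, then $\operatorname{null}I'=t-\operatorname{rank}B$ for a $t\times t$ submatrix $B$ of $A$. This contradicts the hypothesis. □

## 3. Basic recursive decomposition approach

For a face $F$ of $P$, let $W(F)$ be the cone of weights maximized at every point of $F$. The sets $W(\{y\})\cap W^0$, for $y\in Y_E\cap Y_{ex}$, form the weight set decomposition of [3].

A *cover* of $F$ is a face $G\supset F$ of $P$ with $\dim G=\dim F+1$. Let $\operatorname{Cov}(F)$ be the set of efficient covers. The cones $W(G)$, for $G\in\operatorname{Cov}(F)$, are exactly the facets of $W(F)$ that meet $W^0$. In particular, $\operatorname{Cov}(\{y\})$ consists of the bounded edges at $y$ and describes the walls between the cell of $y$ and the adjacent cells. We shall give two ways to compute $\operatorname{Cov}(F)$.

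Fix an efficient face $F$, a relative interior point $y$ of $F$, and a relative interior point $w$ of $W(F)$. Then $F$ is the set of maximizers of $w$, so $w>0$. The cone $T(F)=\operatorname{cone}(P-y)$ has lineality space $L(F)$, and $\langle w,\cdot\rangle$ is negative on $T(F)\setminus L(F)$. Hence

$$Q(F)=\{g\in T(F)\cap L(F)^\perp\mid\langle w,g\rangle=-1\}$$

is a polytope, the face figure of $F$. By Lemma 1 it can be presented in time $N^{O(1)}$.

The faces $Q'$ of $Q(F)$ correspond one-to-one to the faces $G\supsetneq F$ of $P$, through

$$Q'=Q(F)\cap L(G),\qquad \operatorname{cone}(G-y)=L(F)+\operatorname{cone}Q'.\tag{3}$$

Here $\dim G=\dim F+\dim Q'+1$. Thus vertices of $Q(F)$ correspond to covers of $F$, and edges to faces $H\supset F$ with $\dim H=\dim F+2$. Exactly two covers of $F$ lie in such a face $H$. They are found in polynomial time from the endpoints of $Q(F)\cap L(H)$.

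We also need the polytope

$$\Delta(F)=\{r\in L(F)^\perp\mid r\ge0,\ \langle e,r\rangle=1\}.$$

It is defined by sign constraints and $\dim F+1$ equations. Each of its vertices therefore has at most $\dim F+1$ nonzero entries and is determined by its support. By trying all supports, we can list its vertices without repetition in time $p^{\dim F+1}N^{O(1)}$ and space $N^{O(1)}$.

**Theorem 2.** *Let $G$ and $Q'$ correspond as in* (3). *Then $G$ is efficient if and only if some $r\in\Delta(F)$ satisfies $\langle r,g\rangle>0$ for all $g\in Q'$.*

**Proof.** Suppose that $G$ is efficient, and choose $w'>0$ whose set of maximizers is $G$. Then $w'$ is orthogonal to $L(F)$ and to $Q'$. For small $\delta>0$, the vector $w'-\delta w$ is positive and orthogonal to $L(F)$. Its inner product with every $g\in Q'$ is $\delta$. Normalizing it gives $r$.

Conversely, let $r$ be as stated and suppose that $G$ is unbounded. Then $G$ has a recession direction $-z$ with $z\ge0$, $z\ne0$. By (3),

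$$-z=u+\lambda g\quad\text{for some }u\in L(F),\ \lambda\ge0,\ g\in Q'.$$

The inner product with $w$ gives $\lambda=\langle w,z\rangle>0$. The inner product with $r$ gives $-\langle r,z\rangle=\lambda\langle r,g\rangle>0$. This is impossible, since $r,z\ge0$. □

Let $g(F,r)$ be the $\prec_r$-largest point of $Q(F)$. If $r$ is a vertex of $\Delta(F)$ and $\langle r,g(F,r)\rangle>0$, we call the cover corresponding to $g(F,r)$ a *seed* of $F$. Two distinct members of $\operatorname{Cov}(F)$ are *neighbors* if they have a common efficient cover.

**Theorem 3.** *Every seed of $F$ belongs to $\operatorname{Cov}(F)$. Every member of $\operatorname{Cov}(F)$ is joined to a seed by a sequence of members of $\operatorname{Cov}(F)$ in which consecutive members are neighbors.*

**Proof.** The first statement follows from Theorem 2.

Let $G\in\operatorname{Cov}(F)$ correspond to the vertex $g$ of $Q(F)$. By Theorem 2, the linear function $r\mapsto\langle r,g\rangle$ is positive somewhere on $\Delta(F)$, and hence at a vertex $r$ of $\Delta(F)$. By Lemma 1(iv), a $\prec_r$-increasing edge path of $Q(F)$ leads from $g$ to $g(F,r)$. The function $\langle r,\cdot\rangle$ does not decrease along this path, so it is positive on all of it. By Theorem 2, each vertex and each edge of the path corresponds to an efficient face. The vertices give the required sequence, and the edges give the common efficient covers. □

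Theorem 3 reduces the computation of $\operatorname{Cov}(F)$ to the same task in the next dimension. The following result allows this recursion to stop.

**Theorem 4.** *For every efficient face $F$, the set $\operatorname{Cov}(F)$ has at most $(m+n)^{\sigma(F)+1}$ members and can be computed in time $(m+n)^{\sigma(F)+1}N^{O(1)}$.*

**Proof.** Write $J=J(F)$ and $\sigma=\sigma(F)$. Choose $x$ in the relative interior of $X_F$. Then $Cx$ is in the relative interior of $F$, and

$$D=\operatorname{cone}(X-x)=\{d\in L(X)\mid\langle a_i,d\rangle\le0,\ i\in J\}.$$

On $L(X)$, consider the slack map $\pi(d)=(-\langle a_i,d\rangle)_{i\in J}$. Its kernel is $L(X_F)$. If $U$ is its image, then $\pi(D)=U\cap\mathbb R^J_+$.

The orthogonal complement of $U$ consists of the linear relations among the vectors $\bar a_i$, $i\in J$. These relations split over the blocks. Hence $U=U_1\times\dots\times U_l$, where $U_h\subseteq\mathbb R^{J_h}$ is defined by at most $\sigma$ equations. An extreme ray of $U\cap\mathbb R^J_+$ lies in one factor, so its support has at most $\sigma+1$ elements. Moreover, every vector of the cone that vanishes outside this support lies on the ray.

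For each nonempty $K\subseteq J$ with $|K|\le\sigma+1$, solve the linear system

$$d\in D,\qquad \pi(d)_i=0\ \ (i\in J\setminus K),\qquad \sum_{i\in K}\pi(d)_i=1,$$

and retain one solution if there is any. This gives at most $(m+n)^{\sigma+1}$ vectors $d$. Their images under $\pi$ include a generator of each extreme ray of $\pi(D)$.

Let $d$ be a retained vector. For small $\varepsilon>0$ we have $x+\varepsilon d\in X\setminus X_F$, so $C(x+\varepsilon d)\in P\setminus F$. Thus $Cd\in T(F)\setminus L(F)$. The orthogonal projection of $Cd$ onto $L(F)^\perp$ therefore has a positive multiple $g_d\in Q(F)$.

Now let $G\in\operatorname{Cov}(F)$. The face $X_G$ properly contains $X_F$. Hence $\operatorname{cone}(X_G-x)$ is a face of $D$ that properly contains $\ker\pi$. Its image contains an extreme ray of $\pi(D)$, so the face itself contains a retained vector $d$. Then $Cd\in L(G)$, and by (3), $g_d$ is the vertex corresponding to $G$.

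It remains to discard each $g_d$ that is not a vertex of $Q(F)$ or fails the condition of Theorem 2. Both tests take time $N^{O(1)}$, by Lemma 1(ii) and linear programming. Repetitions are removed with a dictionary. □

The recursive procedure chooses between the two methods by comparing degeneracy with dimension. For $G\in\operatorname{Cov}(F)$, let $v(F,G)$ be the $\prec_{-w}$-largest point of $G$, where $w$ is the weight fixed for $F$. This is a vertex of $G$ outside $F$, and so a point of $Y_E\cap Y_{ex}$. To *record* a point means to add it to a global list $EY$ and output it, unless it is already in $EY$.

**Procedure COV($F$)**

- *Step 1.* If $\sigma(F)\le\dim F$, compute $\operatorname{Cov}(F)$ by Theorem 4 and return it.
- *Step 2.* Let $\mathcal L$ be the set of seeds of $F$, all unmarked.
- *Step 3.* While $\mathcal L$ has an unmarked member $G$, do the following.
  - *3.1.* Mark $G$, record $v(F,G)$, and call COV($G$).
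  - *3.2.* For each face $H$ returned, find the cover $G'\ne G$ of $F$ contained in $H$. If $G'\notin\mathcal L$, add it unmarked.
- *Step 4.* Return $\mathcal L$.

**Lemma 2.** *For every efficient face $F$, procedure* COV($F$) *terminates and returns $\operatorname{Cov}(F)$.*

**Proof.** We use downward induction on $\dim F$. Theorem 4 covers a return in Step 1, so assume that Step 2 is reached. If no efficient face has larger dimension than $F$, there are no seeds, and the empty set is correctly returned.

In general, the seeds lie in $\operatorname{Cov}(F)$. By induction, the call on a member $G$ of $\operatorname{Cov}(F)$ returns $\operatorname{Cov}(G)$. Every face added in Step 3.2 thus lies in a bounded face and is efficient. Hence $\mathcal L\subseteq\operatorname{Cov}(F)$ at all times, and the loop ends. At that point $\mathcal L$ contains all seeds and all neighbors of its members. Theorem 3 gives $\mathcal L=\operatorname{Cov}(F)$. □

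## 4. The Recursive Decomposition Algorithm

An iteration of the algorithm takes one known efficient extreme outcome and determines the walls of its weight cell.

**Recursive Decomposition Algorithm**

- *Step 1.* Set $EY=\emptyset$ and record the $\prec_e$-largest point of $P$.
- *Step 2.* If every point of $EY$ has been processed, stop. Otherwise begin a new iteration by choosing an unprocessed $y\in EY$.
- *Step 3.* Call COV($\{y\}$) and record the other endpoint of each edge returned. Declare $y$ processed and go to Step 2.

**Theorem 5.** *Let* (MOLP) *have rational data of length $N$, a nonempty compact decision set and degeneracy index $\kappa$. The algorithm stops after exactly $q$ iterations, and its output is $Y_E\cap Y_{ex}$, without repetition. It uses time $q^{\kappa+2}N^{\kappa+O(1)}$ and space $qN^{O(1)}$. For each $k\le q$, the $k$th point is output within time $k^{\kappa+2}N^{\kappa+O(1)}$.*

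**Proof.** Only vertices of $P$ are recorded, and each is processed once. By Lemma 2, processing a vertex records all adjacent vertices. By Lemma 1(iv), every vertex is joined to the initial one by a path of bounded edges. This proves the statements on the output and the number of iterations.

Consider any call of COV. Together with the calls that enclose it, it determines a chain

$$F_0\subset F_1\subset\dots\subset F_j,\qquad\dim F_i=i,\tag{4}$$

where $F_j$ is its argument. Different calls have different chains, because each vertex is processed once and each call marks a given cover at most once. For $i<j$, the call on $F_i$ did not return in Step 1. Hence $\sigma(F_i)>i$, and (1) gives $i\le\kappa$. Thus $j\le\kappa+1$.

Let $F_0=\{v_0\}$ and $v_i=v(F_{i-1},F_i)$ for $1\le i\le j$. All these points are recorded before the call on $F_j$ begins. They determine the chain, since

$$F_i=P\cap\operatorname{aff}\{v_0,\dots,v_i\}.$$

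Consequently, as long as at most $k$ points have been recorded, the number of calls begun is at most

$$\sum_{j=0}^{\kappa+1}k^{j+1}\le(\kappa+2)k^{\kappa+2}.\tag{5}$$

We next show that the total work is at most $N^{\kappa+O(1)}$ times the number of calls begun. All lists are kept in dictionaries whose keys have length $N^{O(1)}$, so a search or insertion costs $N^{O(1)}$.

If a call returns in Step 1, then $\sigma(F)=\min\{\dim F,\sigma(F)\}\le\kappa$. By Theorem 4, it costs $N^{\kappa+O(1)}$ and returns at most $N^{\kappa+1}$ faces.

If a call reaches Step 2, then $\dim F\le\kappa$, so its seeds cost $N^{\kappa+O(1)}$. Each face that it returns was the argument of one of its own subcalls.

The remaining work, in Steps 3 and 4 of the procedure and in the main algorithm, is $N^{O(1)}$ for each call begun and for each face returned by a completed call. By the previous two paragraphs, the number of returned faces is at most $N^{\kappa+1}+1$ times the number of calls. This proves the claim about the work. Both time bounds now follow from (5) and $\kappa\le N$.

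Finally, distinct covers of $F$ intersect exactly in $F$, so their points $v(F,G)$ are distinct. Hence $|\operatorname{Cov}(F)|\le q-1$. Each of the at most $\kappa+2$ active calls therefore stores $O(q)$ faces, provided the candidates in Theorem 4 are tested one at a time. The space bound follows. □

**Corollary 1.** *Under the assumptions of Theorem 5, let $s\ge0$ be an integer such that every $t\times t$ submatrix of $A$, for every $t$, has rank at least $t-s$. Then, whatever $p$, $C$ and $b$ are, $Y_E\cap Y_{ex}$ can be generated in time $q^{s+2}N^{s+O(1)}$.*

**Proof.** Combine Theorems 1(c) and 5. □

**Remark 1.** As in [3], each output $y$ can be accompanied by an extreme point $x$ of $X$ with $Cx=y$. Apply Lemma 1(iii) to the face $X_{\{y\}}$.

**Remark 2.** The proof bounds the time by $N^{\kappa+O(1)}$ times the number of chains (4), which may be far below (5). If $X$ is nondegenerate, there are just $q$ chains. For fixed $p$, there are $O(q^{\lfloor p/2\rfloor})$. Indeed, a projective transformation turns $P$ into a $p$-polytope with $q+p$ vertices, less one facet. Each chain extends to a complete flag of this polytope. By [4], a $p$-polytope has no more complete flags than the cyclic $p$-polytope with the same number of vertices, and that number is $O(q^{\lfloor p/2\rfloor})$.

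The lists can be dispensed with, at the price of a larger exponent.

**Theorem 6.** *Under the assumptions of Theorem 5, $Y_E\cap Y_{ex}$ can be generated without repetition in time $(qN)^{O(\kappa+1)}$ and working space $N^{O(1)}$.*

**Proof.** This is deferred to Appendix A. □

## 5. Computational considerations and sample problem

One may ask whether $\kappa$ can be moved out of the exponent. The next theorem relates this question to finding cliques. Its construction hides a polyhedral containment problem, of the kind shown to be hard by Freund and Orlin [12], in the question of whether a list of outcomes is complete.

**Theorem 7.** *Suppose that some algorithm generates $Y_E\cap Y_{ex}$ for every instance in time $f(\kappa)(qN)^{h(\kappa)}$, where $f$ and $h$ are computable and nondecreasing. Then the existence of a clique of size $k$ in a graph with $\nu$ vertices can be decided in time $f'(k)\nu^{O(h(k)+1)}$, for a computable $f'$. In particular, $h$ cannot be constant unless* FPT = W[1].

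**Proof.** Assume that the graph is simple and $2\le k\le\nu$. Let $i,j$ range over $1,\dots,k$, and let $\alpha,\beta$ range over the vertices. Put $M_{ij}(\alpha,\beta)=1$ if $i=j$ and $\alpha=\beta$, or if $i\ne j$ and $\alpha\beta$ is an edge. Otherwise put $M_{ij}(\alpha,\beta)=0$.

Take nonnegative variables $\lambda_j$ and $z_{i\alpha}$, the $k$ constraints

$$\sum_j\lambda_j+\sum_\alpha z_{i\alpha}\le1,\qquad i=1,\dots,k,$$

and the $k\nu$ objectives

$$y_{j\beta}=(k^2-1)\lambda_j+\sum_{i,\alpha}M_{ij}(\alpha,\beta)z_{i\alpha}.$$

The decision set is nonempty and compact, $N=\nu^{O(1)}$, and $\kappa\le m=k$ by Theorem 1(c). Let $y^j$ be the outcome for $\lambda_j=1$, and let $S$ be the simplex with vertices $y^1,\dots,y^k$. The function

$$\varphi(y)=\sum_j\max_\beta y_{j\beta}$$

is convex and nondecreasing, and it equals $k^2-1$ on $S$.

The decision set is the convex hull of the $k$ points with some $\lambda_j=1$ and the points with $\lambda=0$ in which each vector $(z_{i\alpha})_\alpha$ is zero or a unit vector. At a point of the second kind, $\varphi$ is an integer not exceeding $k^2$. It equals $k^2$ exactly when $z$ selects vertices $\alpha_1,\dots,\alpha_k$ and there are $\beta_1,\dots,\beta_k$ with $M_{ij}(\alpha_i,\beta_j)=1$ for all $i,j$. This says that $\alpha_1,\dots,\alpha_k$ form a clique of size $k$.

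If there is no such clique, then $\varphi\le k^2-1$ on $Y$. Since outcomes are nonnegative, each lies componentwise below a point of $S$. Thus $P=S-\mathbb R^p_+$, and $S$ is the face maximizing $e$. It follows that $Y_E\cap Y_{ex}=\{y^1,\dots,y^k\}$.

If there is such a clique, some outcome has $\varphi=k^2$. Then $P\ne S-\mathbb R^p_+$, so $Y_E\cap Y_{ex}\ne\{y^1,\dots,y^k\}$.

Run the supposed algorithm for $f(k)(kN)^{h(k)}$ steps. The graph has no clique of size $k$ exactly when the algorithm halts within this time with output $\{y^1,\dots,y^k\}$. The last statement follows because the clique problem with parameter $k$ is W[1]-complete [9]. □

For a sample problem, let $\nu\ge2$ and

$$X=\Bigl\{(x,z)\in\mathbb R^\nu_+\times\mathbb R^\nu_+\ \Big|\ \sum_jx_j\le1,\ \ z_i\le\sum_jx_j\ \ (i=1,\dots,\nu)\Bigr\}.$$

Take the $p=2\nu+1$ objectives

$$y_0=-\sum_jx_j,\qquad y_{i1}=x_i,\qquad y_{i2}=x_i-z_i\qquad(i=1,\dots,\nu).$$

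The matrix $C$ has full column rank $2\nu$. A decision with $z\ne0$ is improved by setting $z=0$. Every decision with $z=0$ maximizes the positively weighted sum $y_0+\frac12\sum_i(y_{i1}+y_{i2})$. Hence $Y_E$ is a $\nu$-simplex and $q=\nu+1$. Its vertices are $y^0=0$ and the outcomes $y^i$ for $x_i=1$, $z=0$.

The set $X$ is a pyramid with apex $0$ over the product of a $(\nu-1)$-simplex and a $\nu$-cube. The $3\nu$ constraints active at the apex form one block, so $\sigma(\{y^0\})=\nu$. At every other point of $X$ we have $\sum_jx_j>0$, and the active constraints are linearly independent. Thus $\kappa=0$, although $p$, $\operatorname{rank}C$, $\dim Y_E$ and $\sigma(\{y^0\})$ are all at least $\nu$.

The algorithm treats $y^1,\dots,y^\nu$ in Step 1 of COV. At $y^0$ it proceeds to Step 2, where the unit weight on $y_{i1}$ gives the seed $[y^0,y^i]$. Each of these $\nu$ edges is treated in Step 1 and returns $\nu-1$ triangles, which reveal no further edge at $y^0$. The whole run has $2\nu+1$ calls and takes polynomial time.

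By contrast, the algorithm of [3] lists all $\nu2^\nu$ neighbors of the apex. Also, for every $c\in\{1,2\}^\nu$, the inequality $y_0+\sum_iy_{ic_i}\le0$ defines a facet of $P$. Its face contains $Y_E$ and the $\nu$ negative coordinate directions absent from the inequality, and so has dimension $2\nu$. The methods of [2,8,10] construct all facets of $P$ or their dual counterparts, so they too take exponential time on this family.

## 6. Concluding observations

We close with three observations on the scope of the results.

1. For rational data and a nonempty compact decision set, the efficient extreme outcomes can be generated in incremental polynomial time whenever $\kappa$ is bounded. They can alternatively be generated in output-polynomial time and polynomial space. No separate bound on the number of objectives, the dimension of $Y_E$ or the degeneracy of $X$ is required.

2. A family of problems can fail to admit an output-polynomial algorithm only if large dimension and large degeneracy occur on the same efficient face. Such faces do occur in structured models, and the bounds then give little information. Theorem 7 shows that some dependence of the exponent on $\kappa$ is unavoidable unless FPT = W[1]. We do not claim that the particular exponents in Theorem 5 are the best possible.

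3. The algorithm needs only exact linear programming and Gaussian elimination. Its practical performance has not been tested.

## Appendix A

**Proof of Lemma 1.** Let $Q=\{Bx\mid Mx\le c\}\subseteq\mathbb R^s$.

(i) Linear programming gives the implicit equalities of $Mx\le c$ and a relative interior point of its solution set. The map $B$ carries the affine hull and the relative interior of this set onto those of $Q$.

(ii) By duality, $w$ is normal to $Q$ at $y$ exactly when some $u\ge0$ satisfies $M^{\mathrm T}u=B^{\mathrm T}w$ and $\langle c,u\rangle\le\langle w,y\rangle$. This presents the normal cone. Its own normal cone at the origin is $\operatorname{cone}(Q-y)$. The maximizers on $Q$ of a relative interior point of the normal cone form the smallest face containing $y$.

(iii) Maximize the $s+1$ linear functions in turn, each over the optimal set of the preceding one. Every optimal set in the variables $x$ is a face of $\{x\mid Mx\le c\}$, so all optimal values have polynomial length. The final set in $Q$ is a face consisting of one point.

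(iv) Let $v^*$ be the largest point, and choose $w$ in the interior of the normal cone at $v$. The set $\{g\in\operatorname{cone}(Q-v)\mid\langle w,g\rangle=-1\}$ is a polytope whose vertices are the edge directions at $v$. It contains a positive multiple of $v^*-v$. Its $\prec_r$-largest point $g$ is therefore an edge direction with $0\prec_r g$. This edge is bounded, since otherwise $v^*+g$ would be a larger point of $Q$. One more linear program gives its other endpoint $v'$. □

**Proof of Theorem 6.** We construct a procedure LIST($F$) that emits each member of $\operatorname{Cov}(F)$ once, in a fixed order, without storing this set.

If $\sigma(F)\le\dim F$, run through the sets $K$ in the proof of Theorem 4. Before emitting a cover, rerun the earlier sets $K$ to check that it has not appeared. This takes time $N^{2\kappa+O(1)}$ and space $N^{O(1)}$.

Now suppose that $\sigma(F)>\dim F$, so that $\dim F\le\kappa$. Identify the members of $\operatorname{Cov}(F)$ with their vertices $g$ in $Q(F)$. Let $r(g)$ be the $\prec_g$-largest point of $\Delta(F)$, and put

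$$\psi(g)=\langle r(g),g\rangle=\max_{r\in\Delta(F)}\langle r,g\rangle.$$

Theorem 2 gives $\psi(g)>0$. Call $g$ a *root* if $g=g(F,r(g))$. Otherwise, let its *parent* be the adjacent vertex $g'$ with $g\prec_{r(g)}g'$ supplied by Lemma 1(iv). The function $\langle r(g),\cdot\rangle$ is positive on $[g,g']$. By Theorem 2, the parent belongs to $\operatorname{Cov}(F)$ and is a neighbor of $g$.

We have

$$\psi(g')\ge\langle r(g),g'\rangle\ge\psi(g).$$

If equality holds throughout, then $g'$ is lexicographically larger than $g$. The parent relation therefore has no cycle and defines a forest on $\operatorname{Cov}(F)$. Parents are computed in time $N^{O(1)}$. To list the roots once each, run through the vertices $r$ of $\Delta(F)$ and accept $g=g(F,r)$ when $\langle r,g\rangle>0$ and $r(g)=r$.

Traverse each tree by reverse search [1]. At a node $G$, scan its neighbors in order and descend to each one whose parent is $G$. When the scan ends, return to the parent of $G$ and resume its scan just after $G$. Emit each node when it is first entered.

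The neighbors of $G$ correspond one-to-one to the members $H$ of $\operatorname{Cov}(G)$, as in Step 3.2 of COV. There are at most $q-1$ of them. The traversal thus makes at most $2q$ requests at $G$, each asking for the neighbor in a given position or for the position of a given neighbor. Answer each request by running LIST($G$) with a counter. In all, LIST($F$) makes at most $2q^2$ subcalls and does $q^3N^{O(1)}+N^{\kappa+O(1)}$ further work.

Finally, traverse the vertices of $P$ in the same way. The single root is the $\prec_e$-largest point, and parents are given by Lemma 1(iv). The neighbors of a vertex $y$ are obtained from LIST($\{y\}$). This traversal outputs each vertex once and makes at most $2q^2$ calls.

As in the proof of Theorem 5, LIST is called only on faces of dimension at most $\kappa+1$. The total time is therefore at most

$$(2q^2)^{\kappa+2}\,q^3N^{2\kappa+O(1)}=(qN)^{O(\kappa+1)}.$$

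Each of the at most $\kappa+3$ active levels stores a bounded number of faces, index sets and counters. These have length $N^{O(1)}$, since $q\le2^{m+n}$. The working space is thus $N^{O(1)}$. □
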